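# Depth, iterated logarithms, and overshoot in scale-aware singular learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of the population free energy $F_{H,L}(n)$ of a cosine network with $L\ge2$ hidden layers of width $H$ learning the zero function. The input is a scalar Gaussian, there are no biases, and the prior is uniform in the first layer and Gaussian elsewhere. For all $H\ge1$ and $n\ge\max(H,n_0(L))$, with constants depending only on $L$,

$$F_{H,L}(n)\asymp H\log\Big(1+\frac{(\log n)^{5/2}}{H\log^{(L)}n}\Big)+\min(\log n,\sqrt H)\,\log n,$$

where $\log^{(L)}$ is the $L$-fold iterated logarithm. For one hidden layer, Vaintrob proved that the order is $\min(\log n/\log\log n,\sqrt H)\log n$. Our lower bound shows that neither upper bound contained in that law survives the addition of a layer. At polynomial sample size the exponent of $\log n$ rises from $2$ to $5/2$, and every depth has a different order of growth. The fixed-width coefficient of $\log n$ is still $\Theta(\sqrt H)$, but on the way there $F_{H,L}(n)/\log n$ reaches $H^{3/5-o(1)}$. The proof propagates a lower bound on Gram matrices through the layers, using a polynomial construction on connected sets and a dimension-free Gaussian small-ball estimate.

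## 1 Overview and results

In singular learning theory [13], the free energy of a fixed model grows like $\lambda\log n$, where $\lambda$ is the real log-canonical threshold (RLCT). Vaintrob [11] studied what happens when the width is not fixed. For the network $\sum_{i\le H}a_i\cos(w_ix)$ with Gaussian input and zero target, he proved that

$$F_{H,1}(n)\asymp\min\Big(\frac{\log n}{\log\log n},\sqrt H\Big)\log n\tag{1}$$

for large $n\ge H$. In that model the effective number of parameters rises to the RLCT scale $\sqrt H$ and stays there. Up to a constant, the RLCT bounds the complexity at every such sample size. The effect of depth is left open in [11, §7.1].

We prove the corresponding law at every depth. Define

$$\Phi_1(x)=H^{-1/2}\big(\cos(w_ix)\big)_{i\le H},\qquad \Phi_\ell(x)=H^{-1/2}\big(\cos\langle g_{\ell,i},\Phi_{\ell-1}(x)\rangle\big)_{i\le H}\quad(2\le\ell\le L),$$

and let $f_\theta=\sqrt H\,\langle a,\Phi_L\rangle$. Under the prior all weights are independent, with $w_i$ uniform on $[-1,1]$, $g_{\ell,i}\sim\mathcal N(0,I_H)$, and $a_i\sim\mathcal N(0,\frac12)$. The population free energy is

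$$F_{H,L}(n)=-\log\mathbb E_\theta\, e^{-nK(\theta)},\qquad K(\theta)=\mathbb E_{x\sim\mathcal N(0,1)}f_\theta(x)^2 .$$

For $L=1$ this is exactly the model of [11]. The added layers have the usual weight variance $1/H$. Throughout, $\log^{(j)}$ denotes the $j$-fold iterated logarithm, with $\log^{(0)}n=n$, and

$$M:=\log n,\qquad y:=\log^{(L)}n,\qquad T:=M^{5/2}/y,\qquad M_H:=\sqrt H\,(7+\log H).$$

**Theorem 1.1.** *For every $L\ge2$ there is $n_0$ such that for all $H\ge1$ and $n\ge\max(H,n_0)$,*

$$F_{H,L}(n)\asymp H\log(1+T/H)+M\min(M,\sqrt H),$$

*with constants depending only on $L$. Equivalently,*

$$F_{H,L}(n)\asymp\begin{cases}(\log n)^{5/2}/\log^{(L)}n,& T\le H,\\[2pt] H\log(1+T/H),& T>H,\ M\le M_H,\\[2pt] \sqrt H\,\log n,& M>M_H.\end{cases}$$

**Remark 1.2** (comparison of the two terms). If $M\le\sqrt H$, then $M^2\le\min(T,H)\lesssim H\log(1+T/H)$. If $M\ge\sqrt H$, then $M^{1/3}\le T/H\le M^{5/2}$, so the first term has order $H\log M$. This is $\gtrsim\sqrt HM$ when $M\le M_H$. When $M\ge M_H$, we have $H\log M\le H(\frac12\log H+M/\sqrt H)\le2\sqrt HM$. Hence the first term dominates below $M_H$ and the second above it, which proves the equivalence.

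Let $\widehat\lambda_{H,L}(n)=\partial F_{H,L}/\partial\log n$ be the finite-temperature learning coefficient.

**Corollary 1.3** (overshoot). *Fix $L\ge2$ and let $H$ be sufficiently large. As $n\to\infty$, the lower and upper limits of $F_{H,L}(n)/\log n$ are both $\Theta(\sqrt H)$. However,*

$$\sup_{n\ge H}\frac{F_{H,L}(n)}{\log n}\asymp\frac{H^{3/5}}{(\log^{(L-1)}H)^{2/5}}.$$

*This order is attained at the sample size $n_*\ge H$ where $T=H$, and $\widehat\lambda_{H,L}(n_*)$ is at least of the same order. All constants depend only on $L$.*

Thus $3/5$ is the smallest exponent $\alpha$ for which $F_{H,L}(n)\lesssim H^\alpha\log n$ holds uniformly. The theorem also gives a plateau. For fixed $\varepsilon>0$, the free energy has order $H\log H$ throughout $H^{2/5+\varepsilon}\le\log n\le\sqrt H\log H$.

Here is an informal explanation. At inverse temperature $n$ the loss sees an input window of length about $\sqrt M$. One hidden layer produces frequencies of size at most $1$. With $L\ge2$ layers, harmonics up to frequency about $M/y$ are visible. This gives $M^{3/2}/y$ modes, each costing about $M$. Shrinking the first layer removes modes, but costs order $H$ in log prior volume. That becomes worthwhile only at $T\asymp H$, when the number of modes is already far above $\sqrt H$.

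The closest earlier result is (1). Fixed-width coefficients for shallow tanh networks are bounded in [12, 14] and computed for scalar input in [1]. The creation of harmonics by sinusoidal layers is described in [15], and related small-ball rates for smooth Gaussian processes are obtained in [2]. Spectral information about a typical or infinitely wide network does not by itself give Theorem 1.1, since hidden weights of prior probability $e^{-\Theta(H)}$ or less can dominate the integral.

### 1.1 Proof outline

Section 2 reduces the free energy to the eigenvalues of the covariance matrix of $\Phi_L$.

For the lower bound, we track $N$ points on the curve $\Phi_\ell$ whose Gram matrix is at least $e^{-D}I$. Polynomials of degree $O(m)$ on a connected set turn $N$ such points into $mN$ points, while multiplying $D$ by $O(m)$ (Lemma 3.2). A small-ball estimate (Lemma 3.3) lets a layer of $H$ random neurons retain a fixed fraction of these points, with failure probability exponentially small in $H$. The construction allows any $m\le e^D$ and loses no factor of $\log N$. Each layer therefore gains one exponential, which produces the iterated logarithm.

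For the upper bound, we restrict to $|w_i|\le r$, continue the network to a complex neighborhood of the input window, and approximate it by a polynomial.

## 2 Reduction to a determinant

### 2.1 Integrating out the readout weights

We have $K=a^TQa$ with $Q=H\,\mathbb E_x[\Phi_L(x)\Phi_L(x)^T]$. As in [1, 11], Gaussian integration gives

$$Z:=e^{-F_{H,L}(n)}=\mathbb E_{w,g}\det(I+nQ)^{-1/2}.\tag{2}$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $Q$. Since $|\Phi_\ell(x)|\le1$ for real $x$, we have $\sigma_1\le H$. Write

$$\operatorname{rk}_n(Q):=\#\{j:\sigma_j\ge n^{-1/2}\}.$$

Then for every $N>0$,

$$Z\le\mathbb P\big(\operatorname{rk}_n(Q)<N\big)+e^{-NM/4}.\tag{3}$$

**Definition 2.1.** A subset of a Euclidean unit ball is *$(N,D)$-rich* if it contains $N$ points whose Gram matrix is $\succeq e^{-D}I$.

### 2.2 Standard inputs

Besides elementary probability and interpolation formulas, we use the following results.

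* **Restricted invertibility** ([9, Theorem 2] with $\epsilon=\frac12$, refining Bourgain–Tzafriri). A nonzero positive semidefinite $k\times k$ matrix $A$ has a principal submatrix of size at least $\lfloor\operatorname{tr}A/(4\|A\|)\rfloor$ whose least eigenvalue is at least $\operatorname{tr}A/(4k)$.
* **Hypercontractivity** [6]. If $u=\sum_ju_j$ is the decomposition of a function of a standard Gaussian vector by Hermite degree, then $\|u\|_4^2\le\sum_j3^j\|u_j\|_2^2$.
* **Entropy contraction** (from the logarithmic Sobolev inequality [6]). Suppose the law of $X$ has relative entropy $\kappa$ with respect to the standard Gaussian, and $g'$ is an independent standard Gaussian. For $0\le t\le1$, the law of $tX+\sqrt{1-t^2}\,g'$ has relative entropy at most $t^2\kappa$.
* **Gaussian matrices** [4]. An $H\times H$ standard Gaussian matrix has norm greater than $2\sqrt H+s$ with probability at most $e^{-s^2/2}$.
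* **Bernstein's theorem** [10, Theorem 8.2]. Suppose a function is analytic and bounded by $B$ in the Bernstein ellipse of parameter $\varrho>1$ of an interval. Its Chebyshev truncation of degree $k$ has error at most $2B\varrho^{-k}/(\varrho-1)$ on that interval.

## 3 The exact kernel and a small-ball estimate

Constants in this section and in Sections 4.1–4.2 are absolute. For points $\phi_1,\dots,\phi_k$ in a unit ball and $s\ge0$, set

$$(A_s)_{\alpha\beta}=e^{-(|\phi_\alpha|^2+|\phi_\beta|^2)/2}\cosh\big(s\langle\phi_\alpha,\phi_\beta\rangle\big).$$

The Taylor coefficients in $s$ are Gram matrices, so $0\preceq A_s\preceq A_{s'}$ for $s\le s'$. Also $\operatorname{tr}A_s\le ke^s$ and $\operatorname{tr}A_1\le k$. The next identity is a complexified form of [11, Proposition 4.1].

**Lemma 3.1** (kernel identity). *Let $z\in\mathbb R^k$ and $u(g)=\sum_\alpha z_\alpha\cos\langle g,\phi_\alpha\rangle$. For independent standard Gaussian vectors $g,g'$ and $\zeta\in\mathbb C$,*

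$$\mathbb E\,|u(g\cos\zeta+g'\sin\zeta)|^2=z^TA_{\cosh(2\operatorname{Im}\zeta)}z,\qquad\|u\|_4^2\le z^TA_3z.$$

*Proof.* If $X,X'$ are complex linear combinations of centered, jointly Gaussian real variables, then

$$\mathbb E\cos X\cos X'=e^{-(\mathbb EX^2+\mathbb EX'^2)/2}\cosh(\mathbb EXX').$$

Take $X=\langle g,\phi_\alpha\rangle\cos\zeta+\langle g',\phi_\alpha\rangle\sin\zeta$, and define $X'$ in the same way using $\phi_\beta$ and $\bar\zeta$. The three second moments are $|\phi_\alpha|^2$, $|\phi_\beta|^2$ and $\cos(\zeta-\bar\zeta)\langle\phi_\alpha,\phi_\beta\rangle$. This gives the identity.

The same formula and Mehler's formula give, for $0\le s\le1$,

$$\sum_js^j\|u_j\|_2^2=\mathbb E\,u(g)u\big(sg+\sqrt{1-s^2}g'\big)=z^TA_sz.$$

The right side is entire in $s$, so the two outer expressions also agree at $s=3$. Apply hypercontractivity. □

### 3.1 Multiplying the number of points

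On an irreducible curve spanning $N$ dimensions, polynomials of degree $m$ span at least order $mN$ dimensions. We need a quantitative version of this classical fact, and connectedness is enough to prove it.

**Lemma 3.2** (amplification). *Let $\Gamma$ be connected and $(N,D)$-rich, with $N\ge2$ and $D\ge1$. Let $1\le m\le e^D$ be an integer and $k=mN$. Then $\Gamma$ contains $k$ points for which $A_1$ has at least $3k/4$ eigenvalues $\ge e^{-C_0mD}$.*

*Proof.* Let $\Gamma'=\{\phi\otimes\phi:\phi\in\Gamma\}$, a connected subset of a unit ball. Let $G$ be the Gram matrix of the $N$ given points, and let $\psi_1,\dots,\psi_N$ be their lifts. The Gram matrix of the lifts is a principal submatrix of $G\otimes G$, hence is $\succeq e^{-2D}I$. The dual basis $v_i$ in their span therefore satisfies

$$\langle v_i,\psi_j\rangle=\delta_{ij},\qquad\sum_i\langle v_i,\psi\rangle^2\le e^{2D}|\psi|^2\quad\text{for all }\psi.\tag{4}$$

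The $\psi_i$ are at least $e^{-D}$ apart. By connectedness there are $\psi_{ip}\in\Gamma'$ with $|\psi_{ip}-\psi_i|=e^{-3D}p/m$ for $1\le p\le m$. Points with the same index $i$ are at least $e^{-4D}$ apart, and $\langle v_i,\psi_{ip}\rangle\ge\frac12$. Define

$$P_{ip}(\psi)=\Big(\frac{\langle v_i,\psi\rangle}{\langle v_i,\psi_{ip}\rangle}\Big)^{5m}\prod_{q\ne p}\frac{\langle\psi-\psi_{iq},\psi_{ip}-\psi_{iq}\rangle}{|\psi_{ip}-\psi_{iq}|^2}.$$

This is a product of fewer than $6m$ affine factors $\beta+\langle v,\psi\rangle$, each with $|\beta|+|v|\le e^{5D}$. Clearly $P_{ip}(\psi_{iq})=\delta_{pq}$.

Applying (4) to $\psi_{jq}-\psi_j$ gives $\sum_{i\ne j}(2\langle v_i,\psi_{jq}\rangle)^2\le4e^{-4D}\le e^{-2D}$. Thus

$$\sum_{i\ne j}\sum_p|P_{ip}(\psi_{jq})|\le m\,e^{5D(m-1)}e^{-5mD}\le\tfrac12.$$

Every eigenvalue of the $k\times k$ matrix $W=(P_{ip}(\psi_{jq}))$ is consequently within $\frac12$ of $1$, and $|\det W|\ge2^{-k}$.

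Put $\iota(\psi)=\bigoplus_{d\ge0}\psi^{\otimes d}/\sqrt{(2d)!}$, so that $\langle\iota(\phi\otimes\phi),\iota(\phi'\otimes\phi')\rangle=\cosh\langle\phi,\phi'\rangle$. Expanding the product defining $P_{ip}$ gives $P_{ip}=\langle U_{ip},\iota(\cdot)\rangle$ with

$$|U_{ip}|\le\sqrt{(12m)!}\;e^{30mD}\le e^{CmD},$$

where we used $m\le e^D$. Cauchy–Schwarz in the $k$th exterior power and Hadamard's inequality yield

$$(\det W)^2\le\det\operatorname{Gram}\big(\iota(\psi_{jq})\big)\prod_{i,p}|U_{ip}|^2.$$

Choose preimages of the $\psi_{jq}$ in $\Gamma$. The exponential prefactors in $A_1$ multiply this Gram determinant by at least $e^{-k}$, so $\det A_1\ge e^{-CmDk}$.

The positive logarithms of the eigenvalues of $A_1$ sum to at most $\operatorname{tr}A_1\le k$. Hence at most $k/4$ eigenvalues are below $e^{-4(CmD+1)}$. □

### 3.2 A dimension-free small-ball estimate

Dimension-free sublevel estimates for polynomials and analytic functions go back to Carbery–Wright [3] and Nazarov–Sodin–Volberg [8]. We need a version whose hypotheses involve only second moments, because a supremum bound would introduce $\log k$. We reduce to one dimension by the Gaussian rotation familiar from the Maurey–Pisier concentration argument.

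**Lemma 3.3.** *There are absolute constants $D_0,C$ with the following property. Let $u$ be as in Lemma 3.1, let $D\ge D_0$ and $1\le b\le D$, and suppose $z^TA_1z\ge e^{-D}$ and $z^TA_Dz\le4e^D$. Then*

$$\mathbb P\big(|u(g)|\le e^{-CbD}\big)\le e^{-b}.$$

*Proof.* Put $\rho=e^{-b}$ and suppose $\mathbb P(|u|\le\varepsilon)>\rho$. We will bound $\varepsilon$ from below. Numerical inequalities in the proof hold for $D_0$ large.

*Step 1: large and small values on one circle.* Let $B$ be the event $u(g)^2\ge e^{-D}/2$. Lemma 3.1 gives $\|u\|_4^2\le4e^D$, so the Paley–Zygmund inequality gives $\mathbb P(B)\ge e^{-4D}/64\ge e^{-5D}$.

Conditionally on $B$, the law of $g$ has relative entropy at most $5D$. The conditional law of $g_t=tg+\sqrt{1-t^2}g'$ therefore has relative entropy at most $5Dt^2$. By Pinsker's inequality,

$$\mathbb P\big(|u(g_t)|\le\varepsilon\mid B\big)\ge\rho/2\qquad\text{for }0\le t\le t_0:=\rho/(4\sqrt D).$$

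The closed set $E=\{t\in[0,t_0]:|u(g_t)|\le\varepsilon\}$ thus has conditional mean length at least $\rho t_0/2$. With $\tau=\rho t_0/4$, it follows that

$$\mathbb P\big(B\cap\{|E|\ge\tau\}\big)\ge\rho e^{-5D}/4\ge e^{-6D}/4.\tag{5}$$

*Step 2: complex growth.* Let $U(\zeta)=u(g\cos\zeta+g'\sin\zeta)$, and define $h>0$ by $\cosh2h=D$. Periodicity, the mean value inequality on unit discs, and Lemma 3.1 give

$$\mathbb E\sup_{|\operatorname{Im}\zeta|\le h-1}|U|^2\le\frac1\pi\int_{[0,2\pi]\times[-h,h]}\mathbb E|U|^2\le16he^D.$$

The supremum exceeds $e^{8D}$ with probability less than $e^{-6D}/4$. By (5), we can fix $g,g'$ for which $B$ holds, $|E|\ge\tau$, and the supremum is at most $e^{8D}$.

*Step 3: interpolation.* The formula $\chi(\cos\zeta)=U(\zeta)U(-\zeta)$ defines an entire function $\chi$. With $S=\sinh(h-1)\ge\sqrt D/8$, it satisfies

$$\chi(1)\ge e^{-D}/2,\qquad|\chi|\le\varepsilon e^{4D}\ \text{ on }E,\qquad|\chi|\le e^{8D}\ \text{ on }\{|t|\le S\}.$$

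Let $j=\lceil40D/\log D\rceil$. Choose $j$ points of $E$ at mutual distance at least $\tau/j$, and let $p$ be the polynomial of degree less than $j$ interpolating $\chi$ there. Hermite's remainder formula on $|t|=S$ gives

$$|\chi(1)-p(1)|\le\frac{Se^{8D}}{(S-1)^{j+1}}\le2e^{8D}D^{-j/4}\le e^{-D}/4.$$

Lagrange's formula then gives

$$\frac{e^{-D}}4\le|p(1)|\le\varepsilon e^{4D}\sum_{i=1}^j\frac{(j/\tau)^{j-1}}{(i-1)!\,(j-i)!}\le\varepsilon e^{4D}(2e/\tau)^j.$$

Since $j\log(2e/\tau)\le C(D/\log D)(b+\log D)\le C'bD$, we conclude that $\varepsilon>e^{-C''bD}$. □

## 4 Singular values across layers

### 4.1 The first layer

We need one starting estimate on a long input interval, and one that holds with much higher probability. The second adapts the separated/clustered dichotomy of [11].

**Lemma 4.1.** *Under its stated hypotheses, each conclusion fails with probability at most $e^{-bH/4}$.*

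*(a) If $b\ge6$ and $1\le R\le H$ is an integer, then $\Phi_1([0,2R])$ is $(\lfloor e^{-2b}R\rfloor,2b)$-rich.*

*(b) If $b\ge7+\log H$ and $1\le N\le\sqrt H$ is an integer, then $\Phi_1([0,1])$ is $(N,CNb)$-rich.*

*Proof.* By evenness we may take the $w_i$ uniform on $[0,1]$.

(a) Divide $[0,1]$ into $R$ equal bins. Call a bin heavy if it contains at least $H/(2R)$ weights. The heavy bins together contain at least $H/2$ weights. A union bound over sets of bins and sets of weights shows that the probability of having at most $e^{-b}R$ heavy bins is at most $2^R2^He^{-bH/2}\le e^{-bH/4}$.

Suppose there are more. Restrict the empirical distribution of the weights to the heavy bins, and scale it down to mass $1/(2R)$ on each. The resulting measure $\nu$ has mass at least $e^{-b}/2$. The Gram matrix of $\Phi_1(1),\dots,\Phi_1(2R)$ dominates the matrix

$$A_{jk}=\int\cos(jw)\cos(kw)\,d\nu(w).$$

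Since $\cos^2t+\cos^22t\ge7/16$, we have $\sum_{j\le2R}\cos^2(jw)\ge7R/32$. Hence $\operatorname{tr}A\ge7Re^{-b}/64$.

For $p(w)=\sum_jz_j\cos(jw)$ with $|z|=1$, we have $\int_0^\pi p^2=\pi/2$ and $\int_0^\pi p'^2\le2\pi R^2$. Bound the maximum of $p^2$ on each bin by its mean plus its variation, as in Gallagher's proof of the large sieve [5]. This gives

$$z^TAz\le\frac1{2R}\Big(R\int_0^1p^2+2\int_0^1|pp'|\Big)\le\frac{5\pi}4<4.$$

Restricted invertibility supplies $\lfloor7Re^{-b}/1024\rfloor$ points with least eigenvalue at least $7e^{-b}/512$. Finally, $7/1024\ge e^{-b}$.

(b) Let $\delta=e^{-2b}$. Reveal the weights in order, keeping a weight if it is at distance at least $\delta$ from all those already kept. Until $N$ have been kept, each rejection has conditional probability at most $2N\delta\le e^{-b}$. Failure to keep $N$ weights requires at least $H/2$ rejections, so it has probability at most $2^He^{-bH/2}\le e^{-bH/4}$.

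For $N$ kept weights, the numbers $\cos(w_i/N)$ are at mutual distance at least $2(\delta/\pi N)^2\ge e^{-7b}$. Given $|z|=1$, define the polynomial $p$ by $p(\cos t)=\sum_{0\le j<N}z_j\cos jt$. Then $\max_{[-1,1]}|p|\ge2^{-1/2}$. By Lagrange interpolation, some kept weight satisfies

$$|p(\cos(w_i/N))|\ge2^{-1/2}N^{-1}(2e^{7b})^{-(N-1)}.$$

As $H\le e^b$, we get $|\sum_jz_j\Phi_1(j/N)|^2\ge e^{-CNb}$. □

### 4.2 Adding a layer

For a subset $\Gamma$ of the unit ball and independent standard Gaussian vectors $g_1,\dots,g_H$, write

$$\Gamma^+=\big\{H^{-1/2}(\cos\langle g_i,\phi\rangle)_{i\le H}:\phi\in\Gamma\big\}.$$

The proof below follows the small-ball method for least singular values [7], with a net in place of symmetrization.

**Proposition 4.2.** *There is an absolute constant $C_1\ge1$ such that the following holds. Let $\Gamma$ be $(N,D)$-rich, with $N,D\ge1$, and let $b\ge6$.*

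*(a) Suppose $\Gamma$ is connected, $N\ge2$, $b\le D$, and $1\le m\le e^D$ is an integer. Put $k=mN$ and $D^+=C_1bmD$. Then $\Gamma^+$ is $(\lfloor k/8\rfloor,D^+)$-rich outside an exceptional event.*

*(b) Put $k=N$ and $D^+=C_1(D+b+\log N)$. Then $\Gamma^+$ is $(N,D^+)$-rich outside an exceptional event.*

*In each case the exceptional event has probability at most $\exp\big(k(D^++\log k)-bH/4\big)$.*

*Proof.* We first find points $\phi_1,\dots,\phi_k\in\Gamma$, a subspace $V\subset\mathbb R^k$, and $0<\varepsilon\le1$ such that

$$\mathbb P\Big(\Big|\sum_\alpha z_\alpha\cos\langle g,\phi_\alpha\rangle\Big|\le\varepsilon\Big)\le e^{-b}\qquad\text{for all unit }z\in V.\tag{6}$$

In case (a), take the points of Lemma 3.2 and put $D'=C_0mD$. We may assume $C_0\ge D_0\ge1$. At least $3k/4$ eigenvalues of $A_1$ are $\ge e^{-D'}$. By the trace bound, at least $3k/4$ eigenvalues of $A_{D'}$ are $\le4e^{D'}$. Let $V$ be the intersection of the two corresponding spectral subspaces. Then $\dim V\ge k/2$, and Lemma 3.3 gives (6) with $\varepsilon=e^{-CbD'}$.

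In case (b), take the given $N$ points and $V=\mathbb R^N$. For a unit vector $z$, choose $\alpha$ with $|z_\alpha|\ge N^{-1/2}$. There is a unit vector $v$ orthogonal to the other $\phi_\beta$ with $t:=\langle v,\phi_\alpha\rangle\in[e^{-D/2},1]$. Condition on the component of $g$ orthogonal to $v$. The sum in (6) becomes $z_\alpha\cos(t\xi+\omega)$ plus a constant, where $\xi\sim\mathcal N(0,1)$.

Split the $\xi$-axis into the intervals on which this cosine is monotone, each of length $\pi/t\ge\pi$. In each of them, the event in (6) occupies length at most $C(\varepsilon\sqrt N)^{1/2}/t$. Summing against the Gaussian density bounds its probability by $C\varepsilon^{1/2}N^{1/4}e^{D/2}$. So (6) holds with $\varepsilon=cN^{-1/2}e^{-D-2b}$.

In both cases, taking $C_1$ large ensures $e^{-D^+}\le\varepsilon^2/64$. Choose an $\varepsilon/(2\sqrt k)$-net of the unit sphere of $V$, of size at most $(5\sqrt k/\varepsilon)^k\le e^{k(D^++\log k)}$. For a fixed net point, the event in (6) occurs for at least half of the $g_i$ with probability at most $2^He^{-bH/2}\le e^{-bH/4}$.

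Exclude these events. For every unit $z\in V$, at least half of the $H$ sums then have absolute value at least $\varepsilon/2$. The Gram matrix $G^+$ of the $k$ image points therefore satisfies $z^TG^+z\ge\varepsilon^2/8$ for such $z$. This proves (b).

In case (a), the min–max principle gives $G^+\succeq(\varepsilon^2/8)\Pi$ for a spectral projection $\Pi$ of rank at least $k/2$. By restricted invertibility, $\Pi$ has a principal submatrix of size $\lfloor k/8\rfloor$ that is $\succeq I/8$. □

### 4.3 The working estimate

From now on, constants may depend on $L$, and $n\ge\max(H,n_0)$ with $n_0$ sufficiently large in terms of $L$.

**Lemma 4.3.** *Outside an event of probability $Le^{-HM^2/2}$, the following holds. If $1\le N\le M^2$ and $\Phi_L([0,\sqrt M/4])$ is $(N,M/10)$-rich, then $\operatorname{rk}_n(Q)\ge N$.*

*Proof.* Outside such an event, all the Gaussian weight matrices have norm at most $(M+2)\sqrt H$. The Lipschitz constant of $\Phi_L$ is then at most $(M+2)^L\le e^{M/10}$.

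Let $\Phi_L(x_1),\dots,\Phi_L(x_N)$ witness richness, and let $v$ be a unit vector in their span. Then $\sum_j\langle v,\Phi_L(x_j)\rangle^2\ge e^{-M/10}$, so $|\langle v,\Phi_L(x_j)\rangle|\ge2e^{-M/10}$ for some $j$.

It follows that $|\langle v,\Phi_L\rangle|\ge e^{-M/10}$ on $[x_j,x_j+e^{-M/5}]$. The Gaussian density on this interval is at least $e^{-M/10}$. Hence $v^TQv\ge e^{-M/2}$, and the min–max principle finishes the proof. □

**Theorem 4.4.** *Let $L\ge2$ and $n\ge\max(H,n_0)$.*

*(a) If $H\ge M^{3/2}$ and $6\le b\le\frac15\log M$, then*

$$\mathbb P\Big(\operatorname{rk}_n(Q)<\frac cM\min(e^{-3b}T,\,bH)\Big)\le(L+1)e^{-bH/8}.$$

*(b) If $M\ge M_H$, then $\mathbb P\big(\operatorname{rk}_n(Q)<c\sqrt H\big)\le Ce^{-c\sqrt HM}$.*

*Proof.* (a) Put $R=\lfloor\sqrt M/8\rfloor$, $N_1=\lfloor e^{-2b}R\rfloor\ge cM^{1/10}$, and $D_1=by\ge2b$. By Lemma 4.1(a), $\Phi_1([0,2R])$ is $(N_1,D_1)$-rich except with probability $e^{-bH/4}$. Set

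$$m_*=\min\Big(\frac{M}{10(C_1b)^{L-1}by},\ \frac{bH}{8N_1M}\Big).$$

The hypotheses and $y\le\log M$ give $1\le m_*\le M$. For $2\le\ell\le L$ define

$$m_\ell=\Big\lfloor\min\Big(e^{D_{\ell-1}},\frac{m_*}{m_2\cdots m_{\ell-1}}\Big)\Big\rfloor,\qquad D_\ell=C_1bm_\ell D_{\ell-1},\qquad N_\ell=\Big\lfloor\frac{m_\ell N_{\ell-1}}8\Big\rfloor.$$

Every $m_\ell$ is at least $1$. We claim that

$$m_*/2\le m_2\cdots m_L\le m_*.\tag{7}$$

The upper bound is immediate. The lower bound holds if the second entry attains the minimum at some step. If this has not happened by step $L-1$, then $D_\ell\ge2m_\ell\ge e^{D_{\ell-1}}$ for $2\le\ell<L$. Since $D_1\ge\log^{(L)}n$, this gives $e^{D_{L-1}}\ge M\ge m_*$. The second entry then attains the minimum at step $L$, proving (7).

Consequently $D_\ell\le M/10$ for all $\ell$. The numbers $k=m_\ell N_{\ell-1}$ satisfy $k\le m_*N_1\le M^2$, and hence

$$k(D_\ell+\log k)\le m_*N_1M\le bH/8.$$

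Since $N_1$ is large, we also have $N_\ell\ge m_\ell N_{\ell-1}/16\ge2$ at every step.

Apply Proposition 4.2(a) to the connected set $\Phi_{\ell-1}([0,2R])$, conditionally on the first $\ell-1$ layers. Each application fails with probability at most $e^{-bH/8}$. If none fails, $\Phi_L([0,2R])$ is $(N_L,M/10)$-rich, where

$$N_L\ge cN_1m_*\ge\frac cM\min\big(e^{-2b}b^{-L}T,\ bH\big).$$

Now use $b^L\le Ce^b$ and Lemma 4.3.

(b) Let $b=M/\sqrt H\ge7+\log H$ and $N=\lfloor c_1\sqrt H\rfloor$, with $c_1<1$ chosen below. Suppose first that $N\ge1$. Start from Lemma 4.1(b) and apply Proposition 4.2(b) in each later layer. The resulting parameters satisfy $D_\ell+\log N\le C_2Nb$, with $C_2\ge1$ depending only on $L$.

Take $c_1=1/(10C_2)$. Then $D_L\le M/10$ and $N(D_\ell+\log N)\le bH/8$. Lemma 4.3 gives $\operatorname{rk}_n(Q)\ge N$ except with probability $(L+1)e^{-\sqrt HM/8}$.

If $N=0$, then $H$ is bounded in terms of $L$. Uniformly for $|\phi|\le1$, we have $\mathbb P(|\cos\langle g,\phi\rangle|\le\varepsilon)\le C\varepsilon$. Looking at one neuron of the last layer shows that $|\Phi_L(0)|^2\ge e^{-M/10}$ except with probability $Ce^{-M/20}$. Apply Lemma 4.3 to this single point. □

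## 5 Proof of the main theorem

### 5.1 Upper bounds

As in [11, 12], we restrict the first layer to a small cube. We must then control the complex growth of the later layers uniformly in $H$.

**Lemma 5.1.** *Let $R=2\sqrt M$, $0<r\le1$ and $1\le h\le y/4$. If $(rR+h)h\le2H$, then*

$$F_{H,L}(n)\le H\log\frac1r+CM+\frac{CM^2}{\log(1+h/(rR))}.$$

*Proof.* Fix $w\in[-r,r]^H$, a set of prior mass $r^H$. The functions $\Psi_\ell(\zeta)=\Phi_\ell(\zeta/r)$ are entire. Let $\Omega_\ell\subset\mathbb C$ consist of the points within distance $h+2(L-\ell)$ of $[-rR,rR]$. On $\Omega_1$ we have $|\Psi_1|^2\le S_1:=e^{2h+4L}$.

Condition on the first $\ell$ layers, and suppose $|\Psi_\ell|^2\le S_\ell$ on $\Omega_\ell$. Cover $\Omega_{\ell+1}$ by at most $C(rR+h)h\le2CH$ unit discs centered in it. For each such disc $\Delta$, the concentric disc $2\Delta$ lies in $\Omega_\ell$. Subharmonicity gives

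$$\sup_\Delta|\Psi_{\ell+1}|^2\le\frac1H\sum_{i=1}^HY_i,\qquad Y_i=\frac1\pi\int_{2\Delta}\big|\cos\big(g_{\ell+1,i}^T\Psi_\ell(\zeta)\big)\big|^2.$$

The $Y_i$ are independent. Since $|\cos\zeta|^4\le\cosh(4\operatorname{Im}\zeta)$, Minkowski's inequality gives $\|Y_i\|_2\le4e^{4S_\ell}$. By Chebyshev's inequality, their average exceeds

$$S_{\ell+1}:=4(1+t)e^{4S_\ell}$$

with probability at most $1/(t^2H)$. Take $t$ to be a large constant and sum over discs and layers. With probability at least $\frac12$, we have $|\Psi_\ell|^2\le S_\ell$ on $\Omega_\ell$ for every $\ell$.

Because $h\le y/4$, we have $S_1\le\frac18\log^{(L-1)}n$. If $S_\ell\le\frac18\log^{(L-\ell)}n$, then

$$S_{\ell+1}\le C\big(\log^{(L-\ell-1)}n\big)^{1/2}\le\tfrac18\log^{(L-\ell-1)}n.$$

Thus $|\Psi_L|\le\sqrt n$ on $\Omega_L$.

The ellipse with foci $\pm rR$ and semiminor axis $h$ lies in $\Omega_L$. Its parameter satisfies $\varrho\ge1+h/(rR)\ge1+1/R$. Let $k=\lceil2M/\log(1+h/(rR))\rceil$, and apply Bernstein's theorem to each real unit linear functional of $\Psi_L$. The vector-valued Chebyshev truncation then has error at most $2Rn^{-3/2}\le1/n$.

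So $\Phi_L([-R,R])$ lies within $1/n$ of a subspace of dimension at most $k+1$. Since $\mathbb P(|x|>R)\le n^{-2}$, we obtain $\sum_{j>k+1}\sigma_j\le2H/n^2$. Using $H\le n$,

$$\log\det(I+nQ)\le(k+1)\log(1+n^2)+2.$$

This holds on a set of prior mass at least $r^H/2$. Substitute into (2). □

If $H\ge M^2$, take $h=y/4$ and $r=\min(1,H/T)$. Then $(rR+h)h\le M\le H$ and $h/(rR)=M^2/(8\min(T,H))\le1$. The lemma gives

$$F_{H,L}(n)\le H\log\max(1,T/H)+C\min(T,H)\le C'H\log(1+T/H).$$

If $H\le M^2$, take $h=1$ and $r=e^{-M/\sqrt H}/R$. Then

$$F_{H,L}(n)\le H\log R+C\sqrt HM,$$

and $\log R\le C\log(1+T/H)$ by Remark 1.2. These two cases prove the upper bound of Theorem 1.1.

### 5.2 Lower bound

If $M\ge M_H$, then (3) and Theorem 4.4(b) give $F_{H,L}(n)\ge c\sqrt HM$.

Suppose $M\le M_H$. Since $M$ is large, $H\ge M^{3/2}$, and so $T/H\le M$. The choice

$$b=6+\tfrac1{10}\log(1+T/H)$$

is therefore allowed in Theorem 4.4(a). The inequality $s(1+s)^{-3/10}\ge c\log(1+s)$ for $s\ge0$ gives

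$$\min(e^{-3b}T,\,bH)\ge cH\log(1+T/H).$$

By (3), $F_{H,L}(n)\ge cH\log(1+T/H)-\log(L+2)$. The additive constant is absorbed for large $n$.

Remark 1.2 shows that in each case we have matched the dominant term. This proves Theorem 1.1. □

### 5.3 The learning coefficient

**Proposition 5.2.** *If $L\ge2$, $n\ge\max(H,n_0)$ and $T\le H$, then*

$$\widehat\lambda_{H,L}(n)\ge c\,\frac{(\log n)^{3/2}}{\log^{(L)}n}.$$

*Proof.* Differentiating (2) gives

$$\widehat\lambda_{H,L}(n)=\frac12\,\mathbb E_{\rm post}\sum_j\frac{n\sigma_j}{1+n\sigma_j}.$$

The posterior on hidden weights has density at most $1/Z$ with respect to the prior. By Theorem 1.1, $1/Z\le e^{C_3H}$.

Apply Theorem 4.4(a) with the constant $b=8(C_3+1)$. Its exceptional event has posterior probability at most $(L+1)e^{-H}\le\frac12$. Outside that event, at least $cT/M$ terms of the sum are at least $\frac12$. □

*Proof of Corollary 1.3.* The statement about limits is the third case of Theorem 1.1.

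Let $M_*=\log n_*$, so that $M_*^{5/2}=H\log^{(L-1)}M_*$. Then $M_*\asymp(H\log^{(L-1)}H)^{2/5}$. For large $M$, both $T/M$ and $y$ are increasing. If $M\le M_*$, this gives $F_{H,L}/M\lesssim T/M\le H/M_*$. If $M\ge M_*$, it gives $T/H\le(M/M_*)^{5/2}$, so

$$\frac{F_{H,L}}M\lesssim\frac HM\log\big(1+(M/M_*)^{5/2}\big)+\sqrt H\lesssim\frac H{M_*}.$$

At $M=M_*$, Theorem 1.1 gives $F_{H,L}/M\asymp H/M_*$, and Proposition 5.2 gives $\widehat\lambda_{H,L}\gtrsim H/M_*$. □

## 6 Discussion

**What extends to depth.** Three features of (1) hold at every fixed depth:

* At polynomial $n$, the order of the free energy is independent of the width.
* The fixed-width coefficient has order $\sqrt H$.
* The final regime begins at $\log n\asymp\sqrt H\log H$.

The rate $(\log n)^2/\log\log n$ and the uniform bound $O(\sqrt H\log n)$ hold only for $L=1$ in this family. For $L\ge2$, the fixed-width coefficient overestimates the complexity at polynomial sample size and underestimates it by a factor $H^{1/10-o(1)}$ near $\log n=H^{2/5}$.

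**Data distribution.** The overshoot needs unbounded inputs as well as depth. For any input law supported on $[-1,1]$, the proof of Lemma 5.1 works with $R=1$. Taking $h=1$ and $r=e^{-M/\sqrt H}$ then gives $F_{H,L}(n)\le C\sqrt H\log n$ for all $n\ge\max(H,n_0)$. Our lower bound for Gaussian input uses only $|x|\le\frac14\sqrt{\log n}+1$, which is well inside the range covered by $n$ samples.

**Scope.** The results concern the population free energy at fixed depth. We have not determined the leading constants, their dependence on $L$, or a pointwise upper bound matching Proposition 5.2. The peak occurs at $n=\exp(H^{2/5+o(1)})$, so the overshoot is an asymptotic statement about superpolynomial sample sizes.
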